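\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,esint}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FINT}{{\textstyle\fint}}
\newcommand{\Epde}{\mathbb{E}_{\mathrm{pde}}}
\newcommand{\Edata}{\mathbb{E}_{\mathrm{data}}}
\newcommand{\gpde}{g_{\mathrm{pde}}}
\newcommand{\gdata}{g_{\mathrm{data}}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the error bound for PDE-regularized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gr\"aser and Alathur Srinivasan bounded the error of PDE-regularized
learning by a PDE error term and a data error term.
We give a shorter proof of their bound.
It compares the observed average with the average over the surrounding
cell by factoring a difference of two squares.
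This one step treats fully and partly observed cells alike,
and for the latter it improves the constant.
The optimal Poincar\'e inequality is a special case of the error bound,
so it cannot be avoided, and we include its proof.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a function $u:\Omega\to\R$ has to be learned from approximate
values of its averages over sets $B_1,\dots,B_m\subset\Omega$.
Since finitely many averages do not determine $u$,
Gr\"aser and Alathur Srinivasan~\cite{GA} add the energy of an inexact
elliptic PDE to the least squares misfit.
Their main result~\cite[Theorem~1]{GA} estimates the minimizer
$\tilde u$ of the sum by
\begin{align*}
  \|\tilde u-u\|_{L^2(\Omega)}\le CR^2\,\Epde+C\,\Edata
\end{align*}
with explicit constants.
The terms $\Epde$ and $\Edata$ measure the defects of the PDE and of the data,
and $R$ is the largest diameter in a covering of $\Omega$
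by convex cells $K_i\supset B_i$.
Two questions have to be settled to obtain such a bound.

\textbf{Oscillation on a cell:}
How far is a function from its average over $K_i$?
The optimal answer is the Poincar\'e inequality of Payne and
Weinberger~\cite{PW}, whose proof was corrected in higher dimensions
by Bebendorf~\cite{Bebendorf}.
Ni~\cite{Ni} derived it from an elliptic version of the two-point
maximum principle of Andrews and Clutterbuck~\cite{AC}.
In~\cite{GA} it is quoted without proof.

\textbf{Partial observation:}
How can the unknown average over $K_i$ be replaced by the average over $B_i$?
The usual method splits off a constant and estimates the observation
of the remainder, see~\cite{Meyers,AMR} and~\cite[Proposition~2]{Graeser}.
This loses a factor even if $B_i=K_i$.
Accordingly, \cite[Lemmas~3--6]{GA} establish two local inequalities,
join them by a case distinction into a global one,
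and deduce a coercivity estimate.
The resulting constant contains the factor
\begin{align}
  \label{eq:old_eta}
  \eta=1\quad\text{if $B_i=K_i$ for all $i$},\qquad
  \eta=3\max_i\frac{|K_i|}{|B_i|}\quad\text{otherwise}.
\end{align}
For small $B_i$, better rates in the volume ratio are available
with constants that depend on the dimension~\cite{ChenHou}.

\textbf{Our contribution:}
We answer the second question without splitting the function.
If $p$ and $q$ are the $L^2$-normalized indicator functions of $K_i$ and $B_i$,
then the Poincar\'e inequality leaves the term $(v,p)^2$ to be controlled,
while the data provide $(v,q)^2$. Their difference is
\begin{align*}
  (v,p)^2-(v,q)^2=(v,p-q)\,(v,p+q).
\end{align*}
Because $p-q$ and $p+q$ are orthogonal, this is at most a fraction $s<1$
of $\|v\|^2_{L^2(K_i)}$ and can be absorbed.
The second local inequality, its free parameter, the second application of
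the Poincar\'e inequality, and the case distinction all disappear.
We obtain the full statement of \cite[Theorem~1]{GA},
with the factor $3$ in~\eqref{eq:old_eta} reduced to $1+s<2$.

The Hilbert space fact behind this step is classical:
the orthogonal projections onto two lines differ in norm by the sine
of the angle between them (see, e.g.,~\cite{DavisKahan}).
The closest earlier uses known to us are \cite[Lemma~2]{Graeser},
where an angle is used for absorption on a subspace defined by constraints,
and \cite[Remark~2.2]{AMR}, where two projections onto the same
space are compared.
We claim no novelty for the remaining steps.
The proof of the Poincar\'e inequality follows Ni,
and the concluding energy arguments are those of~\cite{GA}.
They are written out so that only textbook facts are taken for granted.

Section~\ref{sec:setting} fixes the notation,
Section~\ref{sec:bounds} proves the error bound,
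and Section~\ref{sec:galerkin} transfers it to discretizations.

\section{Problem setting}
\label{sec:setting}

\subsection{Auxiliary PDE and data}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $V$ be a closed
subspace of $H^1(\Omega)$ containing $H^1_0(\Omega)$, and let $u\in V$.
In~\cite{GA} the target $u$ solves an unknown elliptic PDE,
which we will not need. The auxiliary PDE is described by
\begin{align*}
  \tilde a(w,v)=\int_\Omega\tilde\alpha\,\nabla w\cdot\nabla v+\tilde\sigma wv\,dx,
  \qquad
  \tilde\ell(v)=\int_\Omega\tilde fv\,dx,
\end{align*}
where $\tilde f\in L^2(\Omega)$ and $\tilde\alpha,\tilde\sigma\in L^\infty(\Omega)$
with $\tilde\alpha\ge\tilde\alpha_{\min}>0$ and $\tilde\sigma\ge0$.

We write $\FINT_Uv$ for the mean of $v$ over $U$, $\chi_U$ for the
indicator function of $U$, and $(\cdot,\cdot)$ for the $L^2$ inner product.
The data are real numbers $b_i\approx\FINT_{B_i}u$, $i=1,\dots,m$,
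for nonempty open sets $B_i$.
The cells $K_i$ are convex and satisfy
\begin{align*}
  B_i\subset K_i\subset\Omega\subset\bigcup_{j=1}^m\overline{K_j}.
\end{align*}
The inclusion $K_i\subset\Omega$ is tacit in~\cite{GA}, where functions
on $\Omega$ are integrated over $K_i$. We return to it in Remark~\ref{rem:cells}.
Passing to interiors, we may take the $K_i$ to be open.
Their boundaries are null sets, so they cover almost all of $\Omega$.
Let $M$ bound the number of cells that contain any one point of $\Omega$, and put
\begin{align*}
  R=\max_i\diam K_i,\qquad
  s=\max_i\sqrt{1-\frac{|B_i|}{|K_i|}}\in[0,1),\qquad
  \delta_0=\frac{R^2M}{\pi^2\tilde\alpha_{\min}}.
\end{align*}

\subsection{The regularized problem and its residual}

For a parameter $\delta>0$ let
\begin{gather*}
  b(w,v)=\sum_{i=1}^m|B_i|\,\FINT_{B_i}w\,\FINT_{B_i}v,\qquad
  \tilde c=\tilde a+\delta^{-1}b,\qquad
  \|v\|_{\tilde c}^2=\tilde c(v,v),\\
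  \tilde r(v)=\tilde\ell(v)+\delta^{-1}\sum_{i=1}^mb_i\int_{B_i}v\,dx.
\end{gather*}
The learned function minimizes
$\tilde J(v)=\frac12\|v\|_{\tilde c}^2-\tilde r(v)$ over $V$, that is,
\begin{align}
  \label{eq:problem}
  \tilde u\in V:\qquad\tilde c(\tilde u,v)=\tilde r(v)\qquad\forall v\in V.
\end{align}
As in \cite[Theorem~1]{GA} we assume that the functional
$\tilde\ell-\tilde a(u,\cdot)$ on $V$ is represented by a function
$\gpde\in L^2(\Omega)$. The defect of the data is represented by
$\gdata=\sum_i(b_i-\FINT_{B_i}u)\chi_{B_i}$. Thus
\begin{align}
  \label{eq:residual}
  \tilde r(v)-\tilde c(u,v)=(\gpde+\delta^{-1}\gdata,v)\qquad\forall v\in V,
\end{align}
and the error terms of~\cite{GA} are
$\Epde=\|\gpde\|_{L^2(\Omega)}$ and $\Edata=\|\gdata\|_{L^2(\Omega)}$.

\section{Error bounds for the regularized problem}
\label{sec:bounds}

\subsection{The Poincar\'e inequality on a cell}

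This subsection proves the inequality that~\cite{GA} quotes from~\cite{PW}.
A reader who accepts it can go directly to Theorem~\ref{thm:main}.

We use the following standard fact on the Neumann problem
(see, e.g., \cite[Chapter~5, \S7]{Taylor}).
On a bounded connected open set $G$ with $C^\infty$ boundary, the infimum $\mu$ of
$\|\nabla v\|_{L^2(G)}^2/\|v-\FINT_Gv\|_{L^2(G)}^2$ over nonconstant $v\in H^1(G)$
is attained by some $\phi\in C^\infty(\overline G)$ with
$-\Delta\phi=\mu\phi$ in $G$ and $\partial_\nu\phi=0$ on $\partial G$.
Here $\nu$ is the outer unit normal.

\begin{lemma}[Payne--Weinberger]
  \label{lem:poincare}
  If $K\subset\R^d$ is nonempty, open, and convex with $\diam K\le R$, then
  \begin{align}
    \label{eq:poincare}
    \|v\|_{L^2(K)}^2\le\frac{R^2}{\pi^2}\|\nabla v\|_{L^2(K)}^2
      +|K|\bigl(\FINT_Kv\bigr)^2
    \qquad\forall v\in H^1(K).
  \end{align}
\end{lemma}

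\begin{proof}
  We follow \cite[Section~5 and Corollary~6.1]{Ni} and express the second
  derivative test by a reflection, as in the mirror coupling of Brownian motions.
  First let $G$ be a smooth convex domain of diameter $D<R$ such that
  \begin{align}
    \label{eq:strict}
    (x-y)\cdot\nu(x)>0\qquad\forall x\in\partial G,\ y\in\overline G\setminus\{x\}.
  \end{align}
  With $\mu$ and $\phi$ as above, \eqref{eq:poincare} on $G$ means $\mu\ge\pi^2/R^2$.
  Fix $0<\varepsilon<R-D$ and let $\omega(t)=\sin\frac{\pi(t+\varepsilon)}{2R}$,
  so that $\omega,\omega'>0$ on $[0,D]$.
  Scale $\phi$ so that the continuous function $(\phi(x)-\phi(y))/\omega(|x-y|)$
  has maximum $1$ on $\overline G\times\overline G$. Then
  \begin{align*}
    Z(x,y)=\phi(x)-\phi(y)-\omega(|x-y|)
  \end{align*}
  attains its maximum $0$ at a pair $\bar x\ne\bar y$.
  Neither point lies on $\partial G$, since moving it along the inner normal
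  would increase $Z$, by $\partial_\nu\phi=0$, $\omega'>0$, and~\eqref{eq:strict}.
  Choose Euclidean coordinates with $\bar x_1>0$ and $\bar y=S\bar x$,
  where $S$ changes the sign of the first coordinate.
  Near $\bar x$ we have $Z(x,Sx)=\phi(x)-\phi(Sx)-\omega(2x_1)$.
  The Laplacian of this function at its maximum point $\bar x$ is nonpositive, so
  \begin{align*}
    0\ge-\mu\bigl(\phi(\bar x)-\phi(\bar y)\bigr)-4\omega''(2\bar x_1)
     =\Bigl(\frac{\pi^2}{R^2}-\mu\Bigr)\,\omega(|\bar x-\bar y|).
  \end{align*}
  Hence $\mu\ge\pi^2/R^2$.

  For general $K$ assume $0\in K$ and write $K=\{\gamma<1\}$ with the convex
  function $\gamma(x)=\inf\{t>0:x\in tK\}$.
  Let $F_n=\gamma*\rho_n+|x|^2/n$ with standard even mollifiers $\rho_n$.
  Then $F_n$ is smooth and strictly convex, $F_n\to\gamma$ pointwise,
  and $F_n\ge\gamma+|x|^2/n$ by Jensen's inequality.
  For large $n$ we have $F_n(0)<1$, so $G_n=\{F_n<1\}$ is a smooth convex domain
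  satisfying~\eqref{eq:strict}.
  Its closure is a compact subset of $K$, which gives $\diam G_n<R$.
  Thus \eqref{eq:poincare} holds on $G_n$.
  As $\chi_{G_n}\to\chi_K$ pointwise, dominated convergence gives it on $K$.
\end{proof}

\subsection{Error analysis}

We state the bound for every constant $\eta$ with
\begin{align}
  \label{eq:new_eta}
  \eta\ge\frac1{1-s}=(1+s)\max_i\frac{|K_i|}{|B_i|}.
\end{align}
Both cases of~\eqref{eq:old_eta} satisfy this condition,
and with that choice of $\eta$ the following is \cite[Theorem~1]{GA}.

\begin{theorem}
  \label{thm:main}
  Let $\eta$ satisfy~\eqref{eq:new_eta}, let $\Gamma=\eta\max\{\delta_0,\delta\}$,
  and let $\theta\in(0,1]$ be such that
  $\theta\delta_0\le\delta\le\theta^{-1}\delta_0$.
  Then \eqref{eq:problem} has a unique solution $\tilde u$, and
  \begin{align*}
    \|\tilde u-u\|_{L^2(\Omega)}
    \le\sqrt\Gamma\,\|\tilde u-u\|_{\tilde c}
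    \le\Gamma\bigl(\Epde+\delta^{-1}\Edata\bigr)
    \le\frac\eta\theta\Bigl(\frac{R^2M}{\pi^2\tilde\alpha_{\min}}\Epde+\Edata\Bigr).
  \end{align*}
\end{theorem}

\begin{proof}
  Let $v\in V$ and fix $i$.
  The functions $p=|K_i|^{-1/2}\chi_{K_i}$ and $q=|B_i|^{-1/2}\chi_{B_i}$ are
  unit vectors in $L^2(K_i)$ with $(p,q)^2=|B_i|/|K_i|$.
  Hence $p-q$ and $p+q$ are orthogonal, and the product of their norms is
  $2\sqrt{1-(p,q)^2}\le2s$.
  Write them as multiples of orthonormal vectors $e_1,e_2\in L^2(K_i)$. Then
  \begin{align}
    \label{eq:squares}
    (v,p)^2-(v,q)^2=(v,p-q)(v,p+q)
    \le2s\,|(v,e_1)(v,e_2)|\le s\|v\|_{L^2(K_i)}^2
  \end{align}
  by Bessel's inequality.
  For $K=K_i$ the last term of~\eqref{eq:poincare} is $(v,p)^2$,
  so adding \eqref{eq:poincare} and~\eqref{eq:squares} gives
  \begin{align*}
    (1-s)\|v\|_{L^2(K_i)}^2
    \le\frac{R^2}{\pi^2}\|\nabla v\|_{L^2(K_i)}^2+|B_i|\bigl(\FINT_{B_i}v\bigr)^2.
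  \end{align*}
  Almost every point of $\Omega$ lies in at least one and at most $M$ cells.
  Summing over $i$ we get
  \begin{align}
    \label{eq:coercive}
    \|v\|_{L^2(\Omega)}^2
    \le\eta\bigl(\delta_0\,\tilde a(v,v)+b(v,v)\bigr)
    \le\Gamma\|v\|_{\tilde c}^2.
  \end{align}
  In particular $\|\cdot\|_{\tilde c}$ is equivalent to the $H^1$-norm on $V$,
  so \eqref{eq:problem} is uniquely solvable by the Riesz theorem.
  For $v=\tilde u-u$, \eqref{eq:coercive} is the first asserted inequality.
  The second one follows from
  \eqref{eq:problem}, \eqref{eq:residual}, and~\eqref{eq:coercive}, which give
  \begin{align*}
    \|v\|_{\tilde c}^2=(\gpde+\delta^{-1}\gdata,v)
    \le\bigl(\Epde+\delta^{-1}\Edata\bigr)\sqrt\Gamma\,\|v\|_{\tilde c}.
  \end{align*}
  The third one holds because
  $\max\{\delta_0,\delta\}\le\theta^{-1}\min\{\delta_0,\delta\}$.
\end{proof}

The following remarks comment on the statement and are not needed for its proof.

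\begin{remark}
  \label{rem:converse}
  Every proof of Theorem~\ref{thm:main} also proves Lemma~\ref{lem:poincare}.
  Indeed, take $V=H^1(\Omega)$, $m=M=1$, $B_1=\Omega$, $b_1=0$,
  $\tilde\alpha=1$, $\tilde\sigma=\tilde f=0$, and $\delta=\delta_0=R^2/\pi^2$.
  Let $u$ be an eigenfunction for the first positive Neumann eigenvalue $\mu$ of $\Omega$.
  It solves the coercive Neumann problem $-\Delta u+u=f$ with $f=(1+\mu)u$,
  so it is an admissible target in~\cite{GA}.
  Here $\tilde u=0$, $\Edata=0$, and $\Epde=\mu\|u\|_{L^2(\Omega)}$,
  and the error bound becomes
  \begin{align}
    \label{eq:converse}
    \mu\ge\frac{\pi^2}{\eta R^2}.
  \end{align}
  For convex $\Omega=K_1$ and $\eta=1$ this is~\eqref{eq:poincare}.
\end{remark}

\begin{remark}
  \label{rem:cells}
  The cells may extend beyond $\Omega$, with $B_i\subset\Omega$ as before, in two situations.
  If all sets $K_i\cap\Omega$ are convex, run the proof on these sets,
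  noting that $R$, $M$, and $s$ enter only as upper bounds.
  If $V=H^1_0(\Omega)$, extend $v$ by zero.
  Without any such condition the bound is false.
  To see this, use the data of Remark~\ref{rem:converse} with
  \begin{align*}
    K_1=(-2,2)\times(0,1),\qquad
    B_1=\Omega=K_1\setminus\bigl([-1,1]\times[\varepsilon,1)\bigr).
  \end{align*}
  Then $R^2=17$, and \eqref{eq:old_eta} gives $\eta\le6$.
  The test function $\max\{-1,\min\{1,x_1\}\}$ shows $\mu\le\varepsilon$,
  which contradicts~\eqref{eq:converse} for small $\varepsilon>0$.
\end{remark}

\begin{remark}
  Suppose that $b_i=u(z_i)$ for points $z_i\in B_i$, that $\diam B_i\le r$,
  and that $|u(x)-u(y)|\le L|x-y|^\lambda$ on $\Omega$.
  Then $|\gdata|\le MLr^\lambda$ pointwise, and so
  $\Edata\le ML|\Omega|^{1/2}r^\lambda$.
  This recovers the estimate for point data in \cite[Proposition~2]{GA}.
\end{remark}

\section{Generalized Galerkin discretization}
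\label{sec:galerkin}

The discretization bound \cite[Theorem~3]{GA} inherits the smaller
constant~\eqref{eq:new_eta}. We repeat the short deduction given there.

\begin{theorem}
  In the situation of Theorem~\ref{thm:main}, let $\tilde u_h$ minimize
  $\tilde J$ over an arbitrary subset $V_h\subset V$. Then
  \begin{align*}
    \|\tilde u_h-u\|_{L^2(\Omega)}
    \le\sqrt\Gamma\,\|\tilde u_h-u\|_{\tilde c}
    &\le2\sqrt\Gamma\,\|\tilde u-u\|_{\tilde c}
      +\sqrt\Gamma\inf_{v\in V_h}\|v-u\|_{\tilde c}\\
    &\le2\Gamma\bigl(\Epde+\delta^{-1}\Edata\bigr)
      +\sqrt\Gamma\inf_{v\in V_h}\|v-u\|_{\tilde c}.
  \end{align*}
\end{theorem}

\begin{proof}
  By~\eqref{eq:problem} we have
  $2\tilde J(v)=\|v-\tilde u\|_{\tilde c}^2-\|\tilde u\|_{\tilde c}^2$,
  so $\tilde u_h$ is a point of $V_h$ nearest to $\tilde u$.
  For every $v\in V_h$ it follows that
  \begin{align*}
    \|\tilde u_h-u\|_{\tilde c}
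    \le\|v-\tilde u\|_{\tilde c}+\|\tilde u-u\|_{\tilde c}
    \le\|v-u\|_{\tilde c}+2\|\tilde u-u\|_{\tilde c}.
  \end{align*}
  This proves the middle inequality.
  The other two are \eqref{eq:coercive} and Theorem~\ref{thm:main}.
\end{proof}

\end{document}
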